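# The Boosting Tail: An Iterated-Logarithm Law for Gradient-Boosted Stumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The late trees of a boosted ensemble are small, which suggests that their combined size is small too. LoBoost, a local conformal method, measures this size by the tail envelope $b_{T,k}$, the summed output ranges of trees $k+1,\dots,T$. We ask how large the envelope actually is. For population least-squares boosting of stumps with independent covariates, smooth main effects and any learning rate $\eta\le1/3$, we prove that

$$b_{T,k}\sim 2V\log_2\frac{\log T}{\log k}\qquad\text{as }\frac{\log T}{\log k}\to\infty,$$

where $V>0$ is the total variation of the main effects. The constant does not depend on the learning rate. After the same rescaling, the leaf-value distance between inputs converges uniformly to an explicit pseudometric. In contrast, the total variation of the fitted function stays bounded. The envelope diverges because boosting keeps dismantling and rebuilding its own jumps. For these ensembles, LoBoost's vanishing-tail condition fails, but its coverage conclusion holds without it.

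## 1 Introduction

Gradient boosting builds a predictor as a sum of small trees (Friedman, 2001). Its theory mostly concerns the sum. Methods that reuse the internal structure of the ensemble also depend on the individual terms, including terms that later cancel.

LoBoost (Santos et al., 2026) is one such method. It calibrates prediction intervals among inputs that share their first $k$ leaves, and bounds the remaining variation of the predictor by a tail envelope $b_{T,k}$. Its sufficient conditions for conditional coverage ask that this envelope, or a related leaf-value radius, tend to zero. The authors note that such decay is not guaranteed, and leave the size of the envelope undetermined.

We determine it for stumps. The following heuristic for the target $f(x)=x$ explains the answer. A staircase with jumps of size $\delta$ leaves a sawtooth residual whose correlation with a stump is of order $\delta^2$. The next jumps therefore have size about $\delta^2$. Boosting uses them to remove the old staircase, at cost $V$, and to build a finer one, again at cost $V$. Each round squares the number of trees, so $T$ trees complete about $\log_2\log T$ rounds.

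The difficulty is to rule out any further cancellation. Every stump shifts the residual on the whole domain, so distant steps could cause a jump to be raised and lowered many times per round. We show that this contributes nothing to the leading term.

**Contributions.**

- **An exact law for the tail.** We find the growth rate and leading constant of the tail envelope and of the leaf-value distance, under any tie-breaking rule.
- **Stability of the fitted function.** The predictors have uniformly bounded variation and are equicontinuous at almost every point. This replaces the tail condition in the coverage analysis.
- **The logarithmic order of the risk.** In an averaged sense, the excess risk after $T$ trees is of order $1/(T\log^2T)$.

### 1.1 Relation to Other Work

**Greedy approximation.** Least-squares boosting is matching pursuit (Mallat and Zhang, 1993; DeVore and Temlyakov, 1996). For general dictionaries and targets of finite variation norm, the residual norm is $O(T^{-a})$, with $a\approx0.182$ at $\eta=1$ and $a$ approaching $0.305$ as $\eta\to0$ (Sil'nichenko, 2004; Klusowski and Siegel, 2023). These results bound $\sum_{t\le T}\|h_t\|_2$ only by a power of $T$. In our setting its exact order is $\log\log T$. We know of no earlier result of this kind.

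**Arc length of boosting paths.** The quantity $b_{T,0}$ is the $L_1$ arc length of the path of jump sizes, a notion studied by Hastie et al. (2007). Their Section 6 treats designs, including step functions of one variable, for which infinitesimal stagewise fitting is monotone and has no cancellation. On a fixed finite design, boosting with a fixed learning rate converges geometrically (Freund et al., 2017), so its arc length is finite. The law proved here arises when the learning rate is fixed and the sample size is sent to infinity first.

**Distances from tree ensembles.** The envelope and the distance we study are those of Santos et al. (2026). Mahler (2026) and Luzio (2026) develop related representations of a given ensemble. Our concern is the limit as the ensemble grows.

**Tools.** We use the classical time change between the Brownian bridge and the Ornstein–Uhlenbeck process (Anderson and Darling, 1952). It turns the split points into a signed analogue of greedy energy points (López García and Saff, 2010). Our three-point inequality was suggested by the method of preserved moduli of continuity (Kiselev et al., 2007).

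## 2 Background

### 2.1 Gradient Boosting with Stumps

Let $X\in[0,1]^d$ and $\mathbb E[Y^2]<\infty$. A stump takes one value on $\{x_j\le s\}$ and another on $\{x_j>s\}$. Population boosting starts at $g_0=\mathbb E[Y]$ and sets

$$h_t\in\arg\min_{h\text{ a stump}}\mathbb E\big[(Y-g_{t-1}(X)-h(X))^2\big],\qquad g_t=g_{t-1}+\eta h_t .$$

A *run* is any sequence obtained in this way, with ties broken arbitrarily.

**Assumption 1 (Design and learning rate).** The coordinates of $X$ are independent and uniform. The main effects $f_j(s)=\mathbb E[Y\mid X_j=s]$ belong to $C^2[0,1]$ and are not all constant. The learning rate satisfies $0<\eta\le1/3$.

The regression function need not be additive. Other continuous marginals reduce to this case by the quantile transform, with smoothness imposed on that scale. Define

$$V=\sum_{j=1}^d\int_0^1|f_j'|,\qquad d_f(x,z)=\sum_{j=1}^d\int_{x_j\wedge z_j}^{x_j\vee z_j}|f_j'| .$$

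### 2.2 The Tail Envelope and the Leaf-Value Distance

Following Santos et al. (2026), put $B_t=\sup h_t-\inf h_t$ and

$$b_{T,k}=\eta\sum_{t=k+1}^TB_t,\qquad d^{k,T}_{\rm LV}(x,z)=\eta\sum_{t=k+1}^T|h_t(x)-h_t(z)| .$$

If $x$ and $z$ share their first $k$ leaves, then $|g_T(x)-g_T(z)|\le d^{0,T}_{\rm LV}(x,z)\le b_{T,k}$. For stumps, $d_{\rm LV}^{0,T}$ is also the weighted Hamming distance that LoBoost uses to merge cells.

## 3 The Length of the Boosting Tail

All proofs are in Appendix A.

### 3.1 Accurate Ensembles Have Long Tails

We begin with an elementary obstruction. It applies to trees of any fixed size, however they were trained.

**Proposition 1 (Non-vanishing tail).** *Let $f\in C^1([0,1]^d)$. Let $g^{(n)}$ be an ensemble of $T_n$ axis-parallel trees with at most $K$ splits each. If $1\le k_n\le T_n$ and $k_n\|g^{(n)}-f\|_{L^1}\to0$, then*

$$\liminf_n b_{T_n,k_n}\ge\frac1K\sum_j\|\partial_jf\|_{L^1}.$$

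### 3.2 The Iterated-Logarithm Law

For $2\le k\le T$, write $N(k,T)=\log_2(\log T/\log k)$.

**Theorem 1 (Iterated-logarithm law).** *Under Assumption 1, for every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that, for every run and all $2\le k\le T$,*

$$\big|b_{T,k}-2VN(k,T)\big|+\sup_{x,z}\big|d^{k,T}_{\rm LV}(x,z)-2d_f(x,z)N(k,T)\big|\le\varepsilon N(k,T)+C_\varepsilon. \tag{1}$$

*In particular, for each fixed $k\ge0$, as $T\to\infty$,*

$$\frac{b_{T,k}}{\log_2\log T}\to2V,\qquad \frac{d^{k,T}_{\rm LV}(x,z)}{\log_2\log T}\to2d_f(x,z)\quad\text{uniformly in }x,z.$$

*Moreover, $\liminf_n b_{T_n,k_n}\ge2V$ whenever $k_n\to\infty$ and $T_n/k_n^2\to\infty$.*

Lowering the learning rate thus leaves the leading term unchanged. The theorem also identifies the geometry behind LoBoost's merging rule. In the limit it is the $\ell_1$ distance, after each coordinate is reparametrized by the variation of its main effect.

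### 3.3 Stability of the Fitted Function

Write $g_T=g_0+\sum_jg_{T,j}(x_j)$, where $g_{T,j}$ collects the stumps on coordinate $j$.

**Theorem 2 (Bounded variation and equicontinuity).** *Under Assumption 1, $\sum_j\mathrm{TV}(g_{T,j})$ is bounded uniformly over $T$ and over runs. Fix a run and a point $x\in(0,1)^d$ that lies on none of its countably many splitting hyperplanes. Then*

$$\lim_{\delta\to0}\ \sup_T\ \sup_{\|z-x\|\le\delta}|g_T(z)-g_T(x)|=0 .$$

## 4 Consequences for Coverage, Risk and Fitted Ensembles

**Conditional coverage.** Suppose that the conditional CDF of $Y$ is Lipschitz in the covariate at $x$, uniformly in its argument, and that the conditional densities are uniformly bounded. Proposition 3 and Theorem 3 of Santos et al. (2026) concern partitions chosen without the responses of an i.i.d. calibration sample. They show that coverage at $x$ tends in probability to the nominal level if, in probability:

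1. the calibration count of the cell containing $x$ diverges;
2. the radius of that cell tends to zero;
3. the oscillation of the predictor over that cell tends to zero.

For prefix cells, they derive the third condition from $b_{T_n,k_n}\to0$. Theorem 1 shows that this premise fails for our ensembles once $T_n/k_n^2\to\infty$. By Theorem 2, however, the second condition implies the third at almost every $x$, for every sequence $T_n$. No tail or leaf-value condition is needed.

**Risk.** Let $\mathcal E_T=\mathbb E[(g_T(X)-g^*(X))^2]$, where $g^*=\mathbb E[Y]+\sum_j(f_j-\mathbb E[Y])$ is the best additive predictor.

**Corollary 1 (Logarithmic order of the risk).** *Under Assumption 1, $\mathcal E_T=O(1/T)$ and*

$$\sum_{i=1}^n\sqrt{2^i\mathcal E_{2^i}}\asymp\log n .$$

*Hence $\mathcal E_T\asymp T^{-a}(\log T)^{-b}$ is possible only for $(a,b)=(1,2)$.*

**Fitted ensembles.** Empirical boosting replaces expectations by averages over $n$ i.i.d. training pairs.

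**Corollary 2 (Large-sample limit).** *Under Assumption 1, fix $2\le k\le T$ and compute the left side of (1) from the empirical ensemble. Almost surely, its upper limit as $n\to\infty$ is at most $\varepsilon N(k,T)+C_\varepsilon$.*

## 5 Discussion and Final Remarks

**Interpretation.** Summing tree ranges counts every jump that boosting ever made, including those it later removed. Adding up the stumps at each threshold before taking absolute values gives a bound that stays finite as $T$ grows.

**Limitations and future work.** The exact law is proved for stumps, independent covariates and $\eta\le1/3$. We do not know whether the constant $2$ persists for larger learning rates. For deeper trees we prove only Proposition 1. Corollary 2 gives no rate at which $T$ may grow with $n$. Finally, $\log\log T$ grows slowly, so $C_\varepsilon$ may dominate at practical ensemble sizes.

## References

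Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* 5.

Freund, R. M., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* 45.

Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.

Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). Forward stagewise regression and the monotone lasso. *Electron. J. Statist.* 1.

Kiselev, A., Nazarov, F. and Volberg, A. (2007). Global well-posedness for the critical 2D dissipative quasi-geostrophic equation. *Invent. Math.* 167.

Klusowski, J. M. and Siegel, J. W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

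López García, A. and Saff, E. B. (2010). Asymptotics of greedy energy points. *Math. Comp.* 79.

Luzio, E. (2026). Leaf values as coordinates: exact contrastive explanation for gradient-boosted ensembles. arXiv:2608.19127.

Mahler, N. (2026). Kernel of partition paths: a unified representation for tree ensembles. arXiv:2606.18853.

Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41.

Santos, V. S., Coscrato, V., Cabezas, L. M. C., Izbicki, R. and Ramos, T. R. (2026). LoBoost: model-native local conformal prediction for gradient-boosted trees. arXiv:2602.22432.

Sil'nichenko, A. V. (2004). Rate of convergence of greedy algorithms. *Math. Notes* 76.

## Appendix A Proofs of Theoretical Results

Sections A.1–A.4 treat one coordinate, and Section A.5 assembles the results. Constants $c,C>0$ depend only on $\eta$ and the main effects, unless a subscript indicates more. They never depend on the run.

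**Proof of Proposition 1.** Choose $\delta_n>0$ with $k_n\delta_n\to0$ and $\|g^{(n)}-f\|_{L^1}/\delta_n\to0$. Let $S_n$ be the set of thresholds of the first $k_n$ trees. For $\psi_j\in C_c^\infty((0,1)^d)$ with $|\psi_j|\le1$, set

$$\psi_{j,n}(x)=\psi_j(x)\min\{1,\operatorname{dist}(x_j,S_n)/\delta_n\}.$$

Integrate by parts along lines parallel to axis $j$. For $t\le k_n$ this gives $\int h_t\,\partial_j\psi_{j,n}=0$. For every $t$ it gives $\sum_j|\int h_t\,\partial_j\psi_{j,n}|\le KB_t$. Therefore

$$Kb_{T_n,k_n}\ge-\sum_j\int g^{(n)}\partial_j\psi_{j,n}=\sum_j\int\psi_j\,\partial_jf+o(1).$$

Take the supremum over the $\psi_j$. ∎

### A.1 A Three-Point Inequality

Let $d=1$ and $f=f_1$. The residual $r_t=f-g_t$ has mean zero. Put

$$R_t(s)=\int_s^1r_t,\qquad\omega(s)=\sqrt{s(1-s)},\qquad\phi_t=R_t/\omega .$$

With $e_s=(\mathbb 1_{(s,1]}-(1-s))/\omega(s)$, the best stump with threshold $s$ is $\phi_t(s)e_s$. The function $\phi_t$ is continuous and vanishes at both ends. Step $t$ thus selects a *site* $s_t\in(0,1)$ and a sign $\sigma_t$ with

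$$\rho_t:=\max|\phi_{t-1}|=\sigma_t\phi_{t-1}(s_t).$$

It adds to the predictor a jump $\sigma_ta_t$ at $s_t$, where $a_t=\eta B_t=\eta\rho_t/\omega(s_t)$.

Let $\lambda_t=\min_{l\le t}\rho_l$. After scaling $f$, we may assume $\lambda_1\le1/4$. We have

$$ct^{-2}\le\lambda_t\le Ct^{-1/2}. \tag{2}$$

The upper bound follows from $\|r_{t-1}\|_2^2-\|r_t\|_2^2=\eta(2-\eta)\rho_t^2$. For the lower bound, some interval of length $c/t$ contains no earlier site and has $|R_{t-1}''|=|f'|\ge c$ throughout.

In Sections A.1 and A.2 we use the coordinate $u=\frac12\log\frac s{1-s}$. Then $\langle e_s,e_{s'}\rangle=e^{-|u-u'|}$, so

$$\phi_t(u)=\phi_{t-1}(u)-\eta\sigma_t\rho_te^{-|u-u_t|}. \tag{3}$$

For a bounded interval $I=(x,y)$ and $u\in I$, define

$$D_I\phi(u)=\phi(u)-\frac{\sinh(y-u)}{\sinh(y-x)}\phi(x)-\frac{\sinh(u-x)}{\sinh(y-x)}\phi(y),$$

and set $D_\emptyset=0$. The two coefficients are nonnegative with sum at most one, and $D_I$ annihilates $e^{\pm u}$. Direct computation gives $D_Ie^{-|\cdot-z|}(u)=G_I(u,z)$, where $G_I(u,z)=0$ for $z\notin I$ and otherwise

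$$G_I(u,z)=\frac{2\sinh(u\wedge z-x)\sinh(y-u\vee z)}{\sinh(y-x)} .$$

For $z\in I$, it also gives

$$D_I1(z)=\tfrac12G_I(z,z)\Big(\tanh\tfrac{z-x}2+\tanh\tfrac{y-z}2\Big)\ge\tfrac12G_I(z,z)\tanh\tfrac{|I|}2 . \tag{4}$$

Let $I_z$ be the component of $I\setminus\{z\}$ containing $u$, taken to be empty if $z=u$. Applying $D_{I_z}$ to the function $D_I\phi$ yields

$$D_I\phi(u)=D_{I_z}\phi(u)+\frac{G_I(u,z)}{G_I(z,z)}D_I\phi(z). \tag{5}$$

Finally, let $\kappa(\gamma)=\gamma\log(2e/\gamma)$, which increases on $(0,1]$. The error term in the next lemma does not grow with the number of steps.

**Lemma 1 (Three-point inequality).** *Let $0\le k\le t$, $\sigma=\pm1$ and $u\in I$. Remove from $I$ all points $u_l$ with $k<l\le t$ and $\sigma_l=-\sigma$. Let $I'$ be the remaining component that contains $u$, or $\emptyset$ if $u$ was removed. With $\bar\rho=\max_{k<l\le t}\rho_l$ (zero if $k=t$) and $\gamma=\min\{1,\operatorname{dist}(u,\partial I)\}$,*

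$$\sigma D_I\phi_t(u)\le\sigma D_{I'}\phi_k(u)+\bar\rho\,\min\{1/4,\kappa(\gamma)\}.$$

**Proof.** By symmetry take $\sigma=1$.

*Step 1: go backward in time.* Process $l=t,\dots,k+1$, keeping a current interval $J$, initially $I$. If $\sigma_l=1$ or $u_l\notin J$, then $D_J\phi_l(u)\le D_J\phi_{l-1}(u)$ by (3).

Otherwise $z=u_l\in J$ is a global minimum of $\phi_{l-1}$, with value $-\rho_l$. Hence $D_J\phi_{l-1}(z)\le-\rho_lD_J1(z)$. By (3)–(5),

$$D_J\phi_l(u)\le D_{J_z}\phi_{l-1}(u)+\rho_l\,G_J(u,z)\,w(|J|),\qquad w(v)=\big(\eta-\tfrac12\tanh\tfrac v2\big)_+ .$$

Replace $J$ by $J_z$ and call this a cut. The final interval is $I'$. It remains to bound the sum of $G_J(u,z)w(|J|)$ over the cuts.

*Step 2: telescope.* Let $p,q$ be the distances from $u$ to the ends of $J$, and suppose a cut reduces $p$ to $p'\ge0$. The function $\sinh(v)/v$ is increasing, log-convex and equal to one at zero, so it is supermultiplicative. Consequently

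$$G_J(u,z)=\frac{2\sinh(p-p')\sinh q}{\sinh(p+q)}\le\frac{2(p-p')q}{p+q}\le2\big(\Phi(p,q)-\Phi(p',q)\big).$$

Here $\Phi$ is any function that is concave in $p$ and has $\partial_p\Phi\ge q/(p+q)$. Two symmetric nonnegative choices are

$$\Phi_1=\sqrt{pq},\qquad\Phi_2=p\log\frac{p+q}p+q\log\frac{p+q}q .$$

The cuts with $|J|<v$ form a final segment of the sequence. Their values of $G_J(u,z)$ sum to at most $2\Phi_i(p,q)$, evaluated at the first interval of that segment.

*Step 3: the two bounds.* With $\Phi_1$, that sum is at most $v$. Integrating over the level sets of $w$ gives

$$\sum G_J(u,z)w(|J|)\le\int_0^\eta2\operatorname{artanh}(2\eta-2y)\,dy\le\int_0^{2/3}\operatorname{artanh}y\,dy=\tfrac56\log5-\log3<\tfrac14 .$$

Also, $w\le1/3$, and $w(v)=0$ for $v\ge\log5$. If $p+q<\log5<2$, then $p\wedge q\le\gamma$ and $\Phi_2(p,q)\le\kappa(p\wedge q)\le\kappa(\gamma)$. This gives the second bound. ∎

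### A.2 Jumps Are Rarely Reversed Early

The *epoch* of level $\nu=(3/4)^i$ is the set of steps $t$ with $\frac34\nu<\lambda_t\le\nu$. Step $t$ is a *$k$-reversal* if some step $l$ with $k\le l<t$ has the same site and the opposite sign.

**Lemma 2 (Reversal bound).**

*(a) For all $t$, $\rho_t\le\frac83\lambda_t$.*

*(b) No site receives both signs within one epoch.*

*(c) For $k\le T$ and every interval $U\subset\mathbb R$,*

$$\sum_{\substack{k\text{-reversals }t\le T\\ u_t\in U}}\rho_t\le C\Big(\lambda_k+|U|\frac{\lambda_k^2}{\lambda_T}\Big)\log^3\frac1{\lambda_T}.$$

**Proof.** (a) For $t>k$, apply Lemma 1 between times $k-1$ and $t-1$, and let $I$ increase to $\mathbb R$. Since $|D_{I'}\phi_{k-1}|\le2\rho_k$,

$$\rho_t\le2\rho_k+\tfrac14\max_{k\le l<t}\rho_l .$$

Induction on $t$ gives $\rho_t\le\frac83\rho_k$.

(b) Let $t_0$ be the first step of an epoch of level $\nu$. For $t$ in the epoch, $\frac34\nu<\rho_t\le\frac83\nu$. Apply Lemma 1 between times $t_0-1$ and $t-1$, with $u=u_t$, $\sigma=\sigma_t$ and $I$ sufficiently large. We obtain

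$$\sigma_tD_{I'}\phi_{t_0-1}(u_t)>\tfrac34\nu-\tfrac23\nu=\tfrac{\nu}{12}. \tag{6}$$

So $I'$ is nonempty. It contains $u_t$ and no site used with the opposite sign earlier in the epoch.

(c) Let $t\le T$ be a $k$-reversal in this epoch, and let $l$ be a step that it reverses. By (b), $k\le l<t_0$, so $\lambda_T\le\nu<\lambda_k$. Apply Lemma 1 between times $l-1$ and $t_0-1$. The point $u_t$ is removed, so for every interval $I\ni u_t$,

$$\sigma_tD_I\phi_{t_0-1}(u_t)\le\tfrac83\lambda_k\,\kappa\big(\min\{1,\operatorname{dist}(u_t,\partial I)\}\big). \tag{7}$$

Define $\delta\in(0,1)$ by $\kappa(\delta)=\nu/(32\lambda_k)$. Comparing (6) with (7) shows that $I'$ contains $I_t=(u_t-\delta,u_t+\delta)$. Thus every earlier step of the epoch with site in $I_t$ has sign $\sigma_t$.

Now fix a sign and an interval $Q$ of length $\delta/2$. Let $t\le T$ be the last $k$-reversal of the epoch with that sign and with $u_t\in Q$. Since $u_t$ maximizes $\sigma_t\phi_{t-1}$, we have $\sigma_tD_{I_t}\phi_{t-1}(u_t)\ge0$. For $z\in Q$,

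$$G_{I_t}(u_t,z)\ge\sinh(\delta/2)/\cosh\delta\ge\delta/4 .$$

By (3) and (7),

$$\frac{\eta\delta}4\sum_{t_0\le l<t,\ u_l\in Q}\rho_l\le\sigma_tD_{I_t}\phi_{t_0-1}(u_t)\le\frac\nu{12}.$$

The reversals of the epoch in $Q$ therefore contribute at most $C\nu/\delta$. Those in $U$ contribute at most $C(\nu/\delta)(1+|U|/\delta)$.

Since $\kappa(\delta)\le C\sqrt\delta$, we have $\delta\ge c\lambda_T^2$, and so

$$1/\delta=32(\lambda_k/\nu)\log(2e/\delta)\le C(\lambda_k/\nu)\log(1/\lambda_T).$$

Sum over the at most $C\log(1/\lambda_T)$ relevant epochs. ∎

### A.3 Bounded Variation

We return to the coordinate $s$. Suppose $\psi$ is continuous, vanishes at $0$ and $1$, and has a second derivative that is a finite measure. Integrating by parts twice,

$$\int\psi\,d(f-g_t)=-\int R_t\,d\psi',\qquad\Big|\int\psi\,d(f-g_t)\Big|\le\rho_{t+1}\|\psi''\| , \tag{8}$$

where $\|\cdot\|$ denotes the total mass of a measure.

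Let $Z=\{0,1\}\cup\{f'=0\}$. Call step $t$ *forward* if $\sigma_tf'(s_t)>0$ and *backward* otherwise. Let $m_T$ be the atomic measure whose mass at $s$ is the sum of $a_t$ over forward steps $t\le T$ at $s$, minus the same sum over backward steps. Define atomic measures

$$W_T(\{s\})=\max_{t\le T}m_t^-(\{s\}),\qquad W=\sup_TW_T .$$

Thus $W$ records how far each jump ever overshoots into the wrong sign.

**Lemma 3 (Local optimality).** *The first step at any site is forward. A backward step $t$ has $m_{t-1}(\{s_t\})\ge0$. Every step satisfies $s_t\notin Z$ and*

$$\omega(s_t)^3\ge c\lambda_t,\qquad a_t\le C\lambda_t^{2/3},\qquad a_t\le C\operatorname{dist}(s_t,Z).$$

*In particular, $dg_T=\operatorname{sgn}(f')\,m_T$.*

**Proof.** The function $\Psi=\rho_t\omega-\sigma_tR_{t-1}$ is nonnegative and vanishes at $s_t$. At a new site it is locally $C^2$, and $\Psi''(s_t)\ge0$ reads

$$\sigma_tf'(s_t)\ge\frac{\rho_t}{4\omega(s_t)^3}.$$

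At an old site, the jump of $\Psi'$ must be nonnegative. For a backward step this jump equals $m_{t-1}(\{s_t\})$.

Applying the displayed inequality at the first visit to $s_t$ gives $\lambda_t\le4\omega(s_t)^3|f'(s_t)|$. Lemma 2(a) gives $a_t\le C\lambda_t/\omega(s_t)$. The three bounds follow, the last because $\omega^2f'$ is Lipschitz and vanishes on $Z$. ∎

Let $\mathrm{Rev}_{k,T}(A)$ be the sum of $a_t$ over the $k$-reversals $t\le T$ with $s_t\in A$. By Lemma 3, the sites up to time $T$ satisfy $1/\omega\le C\lambda_T^{-1/3}$ and $|u|\le C\log(1/\lambda_T)$. Lemma 2(c) then gives

$$\|\mathrm{Rev}_{k,T}\|\le C\lambda_k^2\lambda_T^{-4/3}\log^4(1/\lambda_T)\le C\lambda_k^{1/4}\qquad\text{if }\lambda_T\ge\lambda_k^{5/4}. \tag{9}$$

For a closed set $E$ with $Z\subset E\subset[0,1]$, put $E_\delta=\{s:0<\operatorname{dist}(s,E)<\delta\}$. Cut each component of $(0,1)\setminus E$, of length $v$, at distances $(v/2)(2/3)^i$, $i\ge0$, from both ends. We call the pieces *Whitney intervals*, and say that each is attached to the nearer end.

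Write $3Q$ for the open concentric triple of $Q$. The triples of Whitney intervals avoid $E$ and have bounded overlap. Every point of $Q$ is within $3|Q|$ of the end to which $Q$ is attached. If $Q$ meets $E_\delta$, then $3Q\subset E_{2\delta}$.

**Lemma 4 (Local mass).** *Let $3Q\subset(0,1)\setminus Z$, and let $t\le T$ be the last forward step with site in $Q$. Then*

$$m_T^+(Q)\le a_t+C|Q|+2W_T(3Q).$$

*If there is no such step, then $m_T^+(Q)=0$.*

**Proof.** By symmetry assume $f'>0$ on $3Q$. We have $R_{t-1}\le\rho_t\omega$, with equality at $s_t$. Since $\omega$ is concave, $R_{t-1}(s_t)$ lies above the chord of $R_{t-1}$ over $3Q$.

Let $\psi$ be the tent function on $3Q$ with peak $1$ at $s_t$. By (8), the chord inequality says $\int\psi\,dm_{t-1}\le\int\psi f'\le C|Q|$. Since $\psi\ge1/2$ on $Q$, we get $m_{t-1}^+(Q)\le C|Q|+2W_T(3Q)$. After step $t$, only backward steps occur in $Q$ up to time $T$. ∎

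For the Whitney intervals of $Z$, Lemma 3 gives $a_t\le C|Q|$. Summing Lemma 4 over them yields

$$\|m_T\|\le C(1+\|W_T\|),\qquad|m_T|(Z_\delta)\le C\big(|Z_{2\delta}|+W(Z_{2\delta})\big). \tag{10}$$

**Lemma 5 (Summable overshoots).** *We have $\|W\|\le C$, $\|m_T\|\le C$ and $\rho_t\le C/t$. The sites first visited after step $k$ carry $W$-mass at most $C\lambda_k^{1/4}$.*

**Proof.** Let $\{k,\dots,k'\}$ be the epoch of level $(3/4)^i$. Let $\mu_i$ be the $W$-mass of the sites first visited during it.

Consider such a site $s$ that receives a backward step, and let $t(s)$ be the first one. By Lemma 3, a backward step $l$ leaves mass at least $-a_l$. Lemma 2(a) therefore gives $W(\{s\})\le\frac83a_{t(s)}$. Sites without a backward step carry no $W$-mass.

Each $t(s)$ is a $k$-reversal. By (9), the sites with $\lambda_{t(s)}\ge\lambda_k^{5/4}$ contribute at most $C\lambda_k^{1/4}$ to $\mu_i$. At any other site, $a_{t(s)}$ is at most $C\lambda_k^{1/4}$ times the first jump made there. That first jump is at most $m_{k'}(\{s\})$, by Lemma 2(b). Hence

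$$\mu_i\le C\lambda_k^{1/4}(1+\|m_{k'}\|).$$

By Lemma 2(b) again, $W_{k'}$ is carried by sites from earlier epochs. So (10) gives

$$\mu_i\le C(3/4)^{i/4}\Big(1+\sum_{i'<i}\mu_{i'}\Big).$$

It follows that $1+\sum_i\mu_i\le\prod_{i\ge0}(1+C(3/4)^{i/4})<\infty$, and then that $\mu_i\le C(3/4)^{i/4}$. With (10), this proves the claims about $W$ and $m_T$.

There is no cancellation within an epoch, so its jumps $a_t$ sum to at most $2\sup_T\|m_T\|$. At level $\nu$ each jump is at least $c\nu$, so the epoch has at most $C/\nu$ steps. Summing over epochs gives $t\le C/\lambda_t$. Now apply Lemma 2(a). ∎

### A.4 The Sharp Upper Bound

**Lemma 6 (Upper bound in one coordinate).** *For every $\varepsilon>0$ and $2\le k\le T$, we have $b_{T,k}\le(2V+\varepsilon)N(k,T)+C_\varepsilon$.*

**Proof.** Let $F_{k,T}(A)$ be the sum of $a_t$ over forward steps $k\le t\le T$ with $s_t\in A$. By Lemma 5, the forward and backward totals over any range of steps differ by at most $C$. It therefore suffices to prove, for $\varepsilon<1/2$,

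$$\|F_{k,T}\|\le(V+C\varepsilon)N(k,T)+C_\varepsilon . \tag{11}$$

We will use the inequality

$$F_{k,T}(A)\le m_T^+(A)+W(A)+\mathrm{Rev}_{k,T}(A). \tag{12}$$

To check it, fix a site. If its first step in the range is backward, all its forward steps in the range are $k$-reversals. Otherwise all its backward steps are, and its forward total equals $m_T-m_{k-1}$ at that site plus its backward total.

Define the clock $\tau_t=\log_2\log(1/\lambda_t)$. By (2) and Lemma 5, $\tau_t=\log_2\log t+O(1)$ for $t\ge2$. Call $\{k,\dots,T\}$ a *$\beta$-block* if $\tau_T-\tau_k\le\beta$, that is, if $\lambda_T\ge\lambda_k^{2^\beta}$. A $\beta$-block splits into at most $\beta/\beta'+1$ consecutive $\beta'$-blocks.

By Lemma 5, choose $k_0$ so that $W$ has mass at most $\varepsilon$ outside $S=\{s_1,\dots,s_{k_0}\}$. Put $E=Z\cup S$. Choose $\delta$ with $|Z_{2\delta}|+4k_0\delta\le\varepsilon$, so that $|E_{2\delta}|\le\varepsilon$. Neither $k_0$ nor $\delta$ depends on the run.

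Consider a $(1/\varepsilon)$-block $\{k,\dots,T\}$. Below, $o(1)$ refers to $k\to\infty$ with $\varepsilon$ fixed, uniformly over blocks and runs. Note that $\log(1/\lambda_T)\le2^{1/\varepsilon}\log(1/\lambda_k)$. Every site lies in one of

$$A_1=\{\operatorname{dist}(\cdot,E)\ge\delta\},\qquad A_2=E_\delta\setminus A_3,\qquad A_3=\{\operatorname{dist}(\cdot,S)\le\lambda_T\}.$$

*Step 1: the main region.* Take a smooth $\chi$ with values in $[0,1]$ that equals one on $A_1$, vanishes near $E$, and has $|\chi''|\le C/\delta^2$. Apply (8) to $\psi=\chi\operatorname{sgn}f'$. For $t\ge k$,

$$m_t^+(A_1)\le\int\psi\,dg_t+\varepsilon\le V+\varepsilon+o(1).$$

Split the block into at most $1/\varepsilon+3$ consecutive $(1-\varepsilon)$-blocks $\{k',\dots,T'\}$. On each of them $\lambda_{k'}^2/\lambda_{T'}\le\lambda_{k'}^{2-2^{1-\varepsilon}}$. Since $A_1\subset[\delta,1-\delta]$, Lemma 2(c) gives $\mathrm{Rev}_{k',T'}(A_1)=o(1)$. By (12), each contributes at most $V+2\varepsilon+o(1)$. Hence

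$$F_{k,T}(A_1)\le V/\varepsilon+C+o(1).$$

*Step 2: near $E$.* Split the block into at most $4/\varepsilon$ consecutive $\log_2(5/4)$-blocks, and fix one of them, $\{k',\dots,T'\}$. Consider the Whitney intervals of $E$ that meet $A_2$ and receive a forward step during it. Their triples lie in $E_{2\delta}$, whose length and $W$-mass are both at most $\varepsilon$.

Apply Lemma 4 at time $T'$ to each such $Q$. If $Q$ is attached to a point of $Z$, then $a_t\le C|Q|$. At most $Ck_0\log(1/\lambda_T)$ of the intervals are attached to points of $S$, because none is contained in $A_3$. For these, $a_t\le C\lambda_k^{2/3}$, so their terms $a_t$ sum to $o(1)$.

Thus the union of the intervals has $m_{T'}^+$-mass at most $C\varepsilon+o(1)$. By (9) and (12), $F_{k',T'}(A_2)\le C\varepsilon+o(1)$. Hence

$$F_{k,T}(A_2)\le C+o(1).$$

*Step 3: very near $S$.* By (2) and Lemma 3, $S$ lies in a compact subset of $(0,1)$ that depends only on $k_0$. For large $k$, the set $A_3$ is therefore a union of $k_0$ intervals of $u$-length at most $C_\varepsilon\lambda_T$, on which $1/\omega\le C_\varepsilon$. Lemma 2(c), applied to the whole block, gives

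$$\mathrm{Rev}_{k,T}(A_3)\le C_\varepsilon\lambda_k\log^3(1/\lambda_T)=o(1).$$

By (12) and Lemma 5, $F_{k,T}(A_3)\le C+o(1)$.

*Step 4: sum over blocks.* There is $k_1=k_1(\varepsilon)$ such that each $(1/\varepsilon)$-block starting after $k_1$ has forward total at most $V/\varepsilon+C$, with $C$ independent of $\varepsilon$. The first $k_1$ steps contribute at most $C_\varepsilon$. The remaining steps of an arbitrary range $\{k,\dots,T\}$ split into at most $\varepsilon N(k,T)+C$ such blocks. This proves (11). ∎

### A.5 Proofs of the Main Results

Let $d$ be arbitrary. Every fitted stump has mean zero, so independence gives

$$\mathbb E[Y-g_t(X)\mid X_j]=f_j(X_j)-\mathbb E[Y]-g_{t,j}(X_j).$$

The steps on coordinate $j$ therefore form a one-dimensional run for $f_j$. Coordinates with constant $f_j$ are never selected, and we discard them. Let $\phi_{t,j}$ be the split criterion of coordinate $j$ after $t$ steps in total, and now put $\rho_t=\max_j\|\phi_{t-1,j}\|_\infty$.

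Lemma 2(a), applied to each coordinate, gives $\rho_t\le\frac83\rho_k$ for $t\ge k$. Some coordinate is used at least $T/d$ times in the first $T$ steps. Applying Lemma 5 at its last use gives

$$\rho_{T+1}\le C/T. \tag{13}$$

Let $n_j(T)$ count the steps on coordinate $j$ up to time $T$. By (2) and (13), $c\sqrt T\le n_j(T)+1\le T+1$. Hence $N(n_j(k),n_j(T))=N(k,T)+O(1)$ for all $k$ above a fixed constant.

**Proof of Theorem 1.** Fix $j$. Let $\Lambda_{k,T}$ be the measure that places mass $\eta B_t$ at $s_t$ for each step $k<t\le T$ on coordinate $j$. By Lemma 6 and the preceding remarks,

$$\Lambda_{k,T}([0,1])\le\Big(2\int_0^1|f_j'|+\varepsilon\Big)N(k,T)+C_\varepsilon . \tag{14}$$

*Step 1: the cost of one round.* Let $J\subset(0,1)$ be an open interval, and let $\psi\in C_c^2(J)$ with $|\psi|\le1$. Let $S$ be the set of sites on coordinate $j$ up to time $k$. Put

$$\chi=\big(1-\sqrt T\operatorname{dist}(\cdot,S)\big)_+,\qquad\tilde\psi=\psi\,(1-2\chi).$$

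Then $|\tilde\psi|\le1$, $\tilde\psi=-\psi$ on $S$, $\int\chi\le k/\sqrt T$ and $\|\tilde\psi''\|\le C_\psi k\sqrt T$. By (8) and (13),

$$\int\tilde\psi\,dg_{T,j}\ge\int\psi f_j'-\frac{C_\psi k}{\sqrt T},\qquad-\int\tilde\psi\,dg_{k,j}=\int\psi\,dg_{k,j}\ge\int\psi f_j'-\frac{C_\psi}k .$$

Adding these inequalities gives

$$\Lambda_{k,T}(J)\ge2\int\psi f_j'-C_\psi\Big(\frac1k+\frac k{\sqrt T}\Big). \tag{15}$$

Taking $J=(0,1)$, optimizing over $\psi$ and summing over $j$ proves the last assertion of the theorem.

*Step 2: iterate.* Choose $\psi$, and then a large integer $A$, so that the right side of (15) is at least $2\int_J|f_j'|-\varepsilon$ whenever $k\ge A$ and $T=Ak^2$.

Given any $2\le k\le T$, set $t_0=\max\{k,A\}$ and $t_{i+1}=At_i^2$. Since $At_i=(At_0)^{2^i}$, at least $N(k,T)-C_A$ of the ranges $(t_i,t_{i+1}]$ lie in $(k,T]$. Therefore

$$\Lambda_{k,T}(J)\ge\Big(2\int_J|f_j'|-\varepsilon\Big)N(k,T)-C_{\varepsilon,J}. \tag{16}$$

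*Step 3: match the bounds.* Approximate arbitrary intervals from inside by intervals with endpoints on a fixed fine grid. Since $f_j'$ is bounded, (16) then holds for all intervals, with a constant independent of $J$. Subtract (16) for the two components of $[0,1]\setminus J$ from (14). This gives the matching upper bound for $J$, with $3\varepsilon$ in place of $\varepsilon$.

Coordinate $j$ contributes $\Lambda_{k,T}([0,1])$ to $b_{T,k}$, and $\Lambda_{k,T}([x_j\wedge z_j,x_j\vee z_j))$ to $d_{\rm LV}^{k,T}(x,z)$. Sum over $j$ and rescale $\varepsilon$ to obtain (1). The limits for fixed $k$ follow. ∎

**Proof of Theorem 2.** It suffices to treat one coordinate. The variation bound is Lemma 5. If $x\in Z$, equicontinuity follows from (10), because $Z_{2\delta}$ decreases to the empty set and $W$ is finite.

If $x\notin Z$, let $J_\delta=[x-\delta,x+\delta]$, with $\delta$ so small that $J_{2\delta}$ avoids $Z$. Apply (8) to a smooth cutoff that equals one on $J_\delta$ and is supported in $J_{2\delta}$. This gives

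$$\limsup_{T\to\infty}|m_T|(J_\delta)\le C\delta+2W(J_{2\delta}).$$

The right side tends to zero with $\delta$, since $x$ is not a site. Any finite number of the $g_T$ are constant on a common neighborhood of $x$, which completes the proof. ∎

**Proof of Corollary 1.** In each coordinate, $\|r_T\|_2^2=\int R_T\,d(f-g_T)$. By (13) and Theorem 2, $\mathcal E_T\le C/T$. In particular $\mathcal E_T\to0$, so

$$\mathcal E_T=\eta(2-\eta)\sum_{t>T}\rho_t^2 .$$

Since $\rho_t=\omega(s_t)B_t$, inequalities (14) and (16) give $\sum_{t\le T}\rho_t\asymp\log\log T$.

Put $y_i=2^i\rho_{2^i}$, which is bounded by (13). Because $\rho_t\le\frac83\rho_k$ for $t\ge k$, we have $\sum_{i\le n}y_i\asymp\log n$ and

$$cy_{i+1}\le\sqrt{2^i\mathcal E_{2^i}}\le C\sum_{l\ge i}2^{(i-l)/2}y_l .$$

Summing over $i\le n$ proves the claim. ∎

**Proof of Corollary 2.** Work on the almost sure event on which the empirical averages of $1$, $Y$ and $Y^2$ times indicators of rectangles converge uniformly. We claim that every subsequence has a further subsequence along which the coordinates, thresholds and leaf values of the first $T$ stumps converge to those of a population run.

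Suppose this holds for $t-1$ stumps. Let $\hat r_i$ be the empirical residuals, which sum to zero, and let $\hat F_j$ be the empirical CDF of $X_j$. Stump $t$ maximizes the absolute value of

$$\hat\phi_j(s)=\frac{n^{-1}\sum_i\hat r_i\mathbb 1\{X_{ij}>s\}}{\omega(\hat F_j(s))}.$$

This converges to $\phi_{t-1,j}$ uniformly on compact subsets of $(0,1)$. By Cauchy–Schwarz,

$$\hat\phi_j(s)^2\le\frac{n^{-1}\sum_i\hat r_i^2\mathbb 1\{X_{ij}\le s\}}{1-\hat F_j(s)} .$$

So $\hat\phi_j$ is asymptotically uniformly small near $0$, and likewise near $1$. The population maximum is positive. Hence a subsequence of the empirical maximizers converges to a population maximizer, and the leaf values converge with it. This proves the claim by induction.

Along such a subsequence $b_{T,k}$ converges. Up to $o(1)$, the empirical jump mass of any interval lies between the population masses of its $\delta$-shrinkage and its $\delta$-enlargement. Apply (1), which is uniform over runs, and let $\delta\to0$ using the continuity of $d_f$. ∎
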